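# The Geometry between the Data Leaves: a ball-box theorem with exponent 3/2 for wide ReLU networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Data Information Matrix (DIM) of a ReLU classifier with $C$ classes spans a distribution on the data space $\mathbb R^d$ which is integrable on each linear region. We ask how far apart its leaves are, when one must travel tangentially to the distribution and length is measured by the DIM. We answer this for Gaussian networks of any fixed depth and large width $n$, with $d\ge C\ge3$. At small scales above $1/n$, and up to logarithms, a ball of radius $\varepsilon$ is a box with sides $\varepsilon$ along the distribution and $\varepsilon^{3/2}$ in every noise direction. No smooth distribution behaves in this way. At infinite width, the set where the DIM has maximal rank contains no leaf and has Hausdorff dimension $(3d-C+1)/2$. These results persist under Bayesian training. We also identify the tangent cone of the infinitely wide Gaussian network, a random metric space built from a Brownian field.

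## 1 Introduction

A classifier singles out, at each input $x$, the few directions along which its prediction changes. They span a subspace $\mathcal D_x\subset\mathbb R^d$ of dimension at most $C-1$, the image of the DIM. The orthogonal directions are called *noise directions*. Grementieri and Fioresi [2] observed that for a ReLU network $\mathcal D$ is integrable where it is smooth, and proposed its leaves as a model of the data manifold. The idea was developed in [3, 4]. Novelli, Tron, Latini and Fioresi [1] then obtained a singular foliation of the whole data space by setting $\mathcal D$ to zero on the hyperplanes that bound the linear regions. In these works ReLU is the integrable case, and sub-Riemannian geometry is suggested in [3] only for smooth activations.

The leaves of [1] end at the walls between linear regions, and in a random network of width $n$ the walls are about $1/n$ apart [13]. Our aim is to find the geometry that $\mathcal D$ defines at larger scales. Let $\operatorname{dist}(x,y)$ be the infimum of the DIM lengths of paths from $x$ to $y$ tangent to $\mathcal D$, and let $\pi_x$ be the orthogonal projection onto $\mathcal D_x$. For wide Gaussian networks we prove that, up to logarithmic factors and an additive error $1/n$,
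$$\operatorname{dist}(x,y)\approx|\pi_x(y-x)|+|\pi_x^\perp(y-x)|^{2/3}.$$
So a small noise of size $t$ can be removed by moving along $\mathcal D$, at cost $t^{2/3}$. The effect comes entirely from the walls, although they have measure zero.

For smooth equiregular distributions, the ball-box theorem has integer exponents, which are at least $2$ in the transverse directions [5], and the tangent cones are Carnot groups [6]. Less is known under Hölder regularity. Simić [7] bounds the distance from below in codimension one, assuming accessibility, and our lower bound is of the same type. Türeli [8] proves two-sided bounds in codimension one when the defining form has a continuous exterior differential; the exponent is then $2$. Closest to our results are the non-smooth sub-Riemannian manifolds of non-integer dimension of Eriksson-Bique and Le Donne [9], which are constructed from vector fields with explicit flows. The DIM distribution is prescribed by the network. It is rough in all variables, its trajectories are not known to be unique, and at finite width it is discontinuous.

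The roughness of wide ReLU networks is known. Balduzzi et al. [10] found Brownian gradients for one input and one hidden layer, and the regularity of the infinite-width limit is studied in [11, 12]. Regularity only limits how far a path can drift. The main point here is that this drift is attained, at every point of maximal rank and in every noise direction, and can be steered exactly.

The plan of the paper is the following.

In Sec. 2, we fix the model and recall the DIM.

In Sec. 3, we define the DIM distance and state two estimates, on the oscillation of $\mathcal D$ (Prop. 3.2) and on its holonomy (Thm. 3.4). They are proved in App. A.

In Sec. 4, we deduce the ball-box theorem (Thm. 4.3) and its consequences at infinite width (Cor. 4.4). We then describe the tangent cone (Thm. 4.6, proved in App. B).

## 2 Preliminaries on Information Geometry and Wide Networks

Fix $L\ge1$ and $d\ge C\ge3$, put $r=C-1$, and write $\sigma$ for the ReLU. The network has $L$ hidden layers of width $n$:
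$$h^1_i(x)=w^1_i\cdot x+b^1_i,\qquad h^{\ell+1}_i=\sqrt{\frac2n}\sum_{j=1}^n w^{\ell+1}_{ij}\,\sigma(h^\ell_j)+b^{\ell+1}_i .\tag{1}$$
All weights and biases are independent standard Gaussians. The score is $s=(h_1^{L+1},\dots,h_C^{L+1})$, and $p=\operatorname{softmax}(s)$. Gradients are computed by the rule $\nabla\sigma(g)=1_{g>0}\nabla g$, so they are defined everywhere. Outside a finite union $\mathcal H$ of hyperplanes they are true gradients and are locally constant.

Given the previous layers, the neurons $h_i^\ell$ are independent centred Gaussian fields with a common law $P_\ell$. Its covariance $K_\ell$ satisfies
$$K_1(x,y)=1+x\cdot y,\qquad K_{\ell+1}(x,y)=1+2\int\sigma(g(x))\,\sigma(g(y))\,\mu_\ell(dg),\tag{2}$$
where $\mu_\ell$ is the empirical measure of $h_1^\ell,\dots,h_n^\ell$. The network of width $n=\infty$ is defined by taking $\mu_\ell=P_\ell$ in (2), and giving $s$ independent components of law $P_{L+1}$. This is the usual infinite-width limit [14], and it is almost surely $C^1$ (Lemma A.1).

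At every width, a field $g\sim P_\ell$ can be written as $g=b+\tilde g$, with $b$ a standard Gaussian independent of $\tilde g$. Moreover
$$\int\nabla g(y)\nabla g(z)^\top P_{\ell+1}(dg)=2\int\nabla\sigma(g)(y)\,\nabla\sigma(g)(z)^\top\mu_\ell(dg).\tag{3}$$
This is immediate from (1) for $n<\infty$, and is part of Lemma A.1 for $n=\infty$.

Let $U$ be an $r\times C$ matrix whose rows are an orthonormal basis of $(1,\dots,1)^\perp$. Set
$$f=Us,\qquad X=(X_1,\dots,X_r)=(\nabla f_1,\dots,\nabla f_r).$$
Given the hidden layers, the $f_i$ are again independent with law $P_{L+1}$, so we treat them as the neurons of the last layer. Since $p=\operatorname{softmax}(U^\top f)$, the DIM is
$$D=\sum_ip_i\,\nabla\log p_i\,(\nabla\log p_i)^\top=X\,G(f)\,X^\top,\qquad G=U(\operatorname{diag}p-pp^\top)U^\top.\tag{4}$$
The matrix $G$ is positive definite, is a continuous function of $f$, and has norm at most $1$. Hence the *DIM distribution* is $\mathcal D_x=\operatorname{Im}D(x)=\operatorname{Im}X(x)$.

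We denote by $\Omega$ the set where $\mathcal D$ has rank $r$. It is the union, over $R\ge1$, of the sets
$$\Omega_R=\{x:\ |x|\le R,\ |f(x)|\le R,\ \text{the singular values of }X(x)\text{ lie in }[1/R,R]\}.$$
By Lemma A.3, a given point belongs to $\Omega_R$ with probability close to $1$ when $R$ and $n$ are large.

## 3 Rough Distributions and their Holonomy

On the walls we use Filippov's convention for discontinuous differential equations [15]. For $n<\infty$, let $\overline X(x)$ be the convex hull of the values of $X$ on the components of $\mathbb R^d\setminus\mathcal H$ whose closure contains $x$. For a continuous field, put $\overline X(x)=\{X(x)\}$.

**Definition 3.1.** A *trajectory* with measurable *control* $u:[0,1]\to\mathbb R^r$ is a Lipschitz path $\gamma$ such that, for some measurable $M$,
$$\dot\gamma(t)=M(t)u(t),\qquad M(t)\in\overline X(\gamma(t))\quad\text{a.e.}\tag{5}$$
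Its *DIM length* is $\int(\dot F^\top G(F)\dot F)^{1/2}dt$, where $F=f\circ\gamma$. The *DIM distance* $\operatorname{dist}(x,y)\in[0,\infty]$ is the infimum of the DIM lengths of trajectories from $x$ to $y$.

Where $f$ is $C^1$, trajectories are just the paths tangent to $\mathcal D$, and the length element is $(\dot\gamma^\top D\dot\gamma)^{1/2}$. The next example shows that a single wall already lets a trajectory change leaf.

**Observation 1.** In $\mathbb R^3$ take $f_1=x_1+\eta\,\sigma(x_2+x_3)$ and $f_2=x_2$, with $0<\eta<1/4$. Below the wall the leaves lie in the planes $x_3=\text{const}$. Start at $(0,-\varepsilon/2,0)$ and follow $X_1,X_2,-X_1,-X_2$, each for time $\varepsilon$. The endpoint is $(0,-\varepsilon/2-\eta\varepsilon,-\eta\varepsilon)$, which is on another leaf.

In the network (1) such a loop meets about $n\varepsilon$ walls, with strengths $\eta\approx n^{-1/2}$ of random sign. This suggests a displacement $\sqrt{n\varepsilon}\cdot n^{-1/2}\varepsilon=\varepsilon^{3/2}$, independently of $n$.

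To make this precise at all widths at once, we introduce a *resolution* $\tau$. It equals $1/n$ if $n<\infty$, and is a free parameter if $n=\infty$. Put $\lambda=\log(1/\tau)$. We use the following conventions.

- $\tau$ is smaller than a threshold depending on $d,C,L,R$. The letters $c,c_1,\dots$ denote positive constants with the same dependence, and $o(1)$ refers to $\tau\to0$.
- An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-c\lambda^3}$. This is preserved by intersecting $\tau^{-O(1)}$ events with a common $c$.
- $A\prec A'$ means $A\le\lambda^kA'$, with $k$ depending only on $L$.
- A scale $\varepsilon=2^{-i}$ is *admissible* if $\lambda^{k_0}\tau\le\varepsilon\le\lambda^{-k_0}$.

Here $k_0=k_0(L)\ge3$ is large. The exponents hidden in $\prec$ in App. A and Prop. 4.2 do not depend on $k_0$. We may therefore choose $k_0$ so that each quantity shown there to be $\prec\varepsilon^{1/4}+(\tau/\varepsilon)^{1/2}$ is $o(1)$ at admissible scales.

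**Proposition 3.2.** *W.o.p., for all $y,z\in B(0,3R)$ and all $M\in\overline X(y)\cup\{X(y)\}$,*
$$\|M\|\prec1,\qquad\|M-X(z)\|\prec(|y-z|+\tau)^{1/2}.\tag{6}$$

*Proof.* This follows from Lemma A.2 for the last layer, by taking limits and convex combinations. ∎

**Definition 3.3.** Fix a point $x$ and a pair $e=(e_1,e_2)$ of vectors in $\mathbb R^d$. The *holonomy* of $X$ along a Lipschitz loop $\omega:[0,1]\to\mathbb R^2$ based at $0$ is
$$\operatorname{hol}(\omega)=\int_0^1\sum_{i=1,2}X_i(x+\omega_1e_1+\omega_2e_2)\,\dot\omega_i\,dt\ \in\mathbb R^d.\tag{7}$$
Given $\varepsilon$ and $m$, let $\omega^j$ be the boundary of $[0,\varepsilon]\times[0,j\varepsilon]$, run counterclockwise from $0$. The *holonomy matrix* $H$ has columns $\operatorname{hol}(\omega^1),\dots,\operatorname{hol}(\omega^m)$. We also set
$$\beta=\sup\{|\operatorname{hol}(t\omega^j)|:\ 0\le t\le1,\ j\le m\}.$$

Holonomy is additive under concatenation and changes sign under reversal. It is unchanged when a constant matrix is subtracted from $X$.

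**Theorem 3.4.** *Let $m=\lceil\lambda^3\rceil$. W.o.p., for all $|x|\le R$, all pairs $e$ with singular values in $[1/R,R]$, all admissible $\varepsilon$ and all unit vectors $v\in\mathbb R^d$,*
$$|H^\top v|\ge c\,\varepsilon^{3/2}.\tag{8}$$

The proof is given in App. A.

*Remark.* For smooth fields and $e=(X_1(x),X_2(x))$, the holonomies of small loops are, to leading order, multiples of the single vector $[X_1,X_2](x)$. Here two fields produce all of $\mathbb R^d$ at one scale. This is why a single exponent governs all the noise directions, however many there are.

## 4 Non-integrability of the DIM distribution

Since trajectories need not be unique, we steer by a fixed point argument. Topological arguments of this kind are familiar in non-smooth control theory; compare [16].

**Lemma 4.1.** *Let $X$ be the field of a network, or any continuous field of $d\times r$ matrices. Let $\theta\mapsto u_\theta\in L^\infty$ be a continuous family of controls, indexed by a finite-dimensional ball $\{|\theta|\le T\}$. Suppose that their trajectories from $x$, even those defined only on an initial interval, stay in a fixed compact set. Let $H$ be a linear map onto $\mathbb R^d$ with a linear right inverse $H^+$. If, for every $\theta$, every trajectory $\gamma$ from $x$ with control $u_\theta$ satisfies*
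$$|H^+(y-\gamma(1)+H\theta)|\le T,\tag{9}$$
*then one of these trajectories ends at $y$.*

*Proof.* Cutting off $X$ outside a neighbourhood of the compact set, we may assume that it is bounded. Let $X^k$ be mollifications of $X$ with radii tending to $0$. The solution $\gamma^k_\theta$ of $\dot\gamma=X^k(\gamma)u_\theta$, $\gamma(0)=x$, is unique and continuous in $\theta$. Let $\operatorname{pr}$ be the nearest point projection onto the ball. By Brouwer's theorem the map
$$\theta\mapsto\operatorname{pr}\big(H^+(y-\gamma_\theta^k(1)+H\theta)\big)$$
has a fixed point $\theta_k$.

Along a subsequence, $\theta_k\to\theta$, the paths $\gamma^k_{\theta_k}$ converge uniformly to some $\gamma$, and $M_k=X^k\circ\gamma^k_{\theta_k}$ converges weakly in $L^2$ to some $M$. Then $\dot\gamma=Mu_\theta$. For each $t$, the distance from $M_k(t)$ to the compact convex set $\overline X(\gamma(t))$ tends to $0$. By Mazur's lemma $M(t)\in\overline X(\gamma(t))$ a.e., so $\gamma$ is a trajectory.

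In the limiting fixed point equation, $\operatorname{pr}$ acts trivially by (9). Thus $\theta=H^+(y-\gamma(1)+H\theta)$, and applying $H$ gives $\gamma(1)=y$. ∎

The same limiting argument gives the existence of trajectories for a single control.

**Observation 2.** Let $T$ be a positive integer, and let $\chi(t)=\min(1,\max(t,0))$. For $\theta\in\mathbb R^m$ with $|\theta|\le T$, define $\omega_\theta$ as the concatenation, in a fixed order and on equal time intervals, of the loops
$$\chi(\theta_j-i)\,\omega^j\quad\text{and}\quad\chi(-\theta_j-i)\,\check\omega^j,\qquad1\le j\le m,\quad0\le i<T,$$
where $\check\omega^j$ is $\omega^j$ reversed. Then $\theta\mapsto\dot\omega_\theta\in L^\infty$ is continuous, and $\omega_\theta$ has length at most $2m(m+1)T\varepsilon$. For each $j$, all but at most one of these loops are constant or of full size. Hence
$$|\operatorname{hol}(\omega_\theta)-H\theta|\le2m\beta.\tag{10}$$
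The right-hand side does not depend on $T$.

**Proposition 4.2.** *Assume (6) and (8). If $x\in\Omega_R$, $\varepsilon$ is admissible and $|y-x|\le\varepsilon^{3/2}$, then $\operatorname{dist}(x,y)\prec\varepsilon$.*

*Proof.* Take $e=(X_1(x),X_2(x))$. Consider a loop $\omega$ of length $\prec\varepsilon$, and a trajectory $\gamma$ from $x$ with control $u=(\dot\omega,0,\dots,0)$. Put $\bar\omega=x+\omega_1e_1+\omega_2e_2$. By (6), $\gamma$ stays at distance $\prec\varepsilon$ from $x$, and
$$|\gamma(t)-\bar\omega(t)|\le\int\|M-X(x)\|\,|u|\prec\varepsilon^{3/2}.$$
Using (6) once more,
$$|\gamma(1)-x-\operatorname{hol}(\omega)|\le\int\|M-X(\bar\omega)\|\,|u|\prec\varepsilon\,(\varepsilon^{3/2}+\tau)^{1/2}.\tag{11}$$

Subtracting $X(x)$ in (7) gives $\beta\prec\varepsilon^{3/2}$. By (8), $H$ has a right inverse with $\|H^+\|\le c^{-1}\varepsilon^{-3/2}$. So there is an integer $T\prec1$ such that
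$$\|H^+\|\,(2m\beta+2\varepsilon^{3/2})\le T.$$
The loops $\omega_\theta$ have length $\prec\varepsilon$. Since $\varepsilon$ is admissible, the error in (11) for these loops is at most $\varepsilon^{3/2}$. Together with (10) this gives
$$|y-\gamma(1)+H\theta|\le2\varepsilon^{3/2}+2m\beta,$$
so (9) holds. By Lemma 4.1, a trajectory of Euclidean length $\prec\varepsilon$ ends at $y$. Its DIM length is also $\prec\varepsilon$, because $\|G\|\le1$ and $f$ has Lipschitz constant $\prec1$ on $B(0,3R)$. ∎

We can now prove the main result. Write
$$N(x,y)=|\pi_x(y-x)|+|\pi_x^\perp(y-x)|^{2/3}.$$

**Theorem 4.3 (Ball-box theorem).** *There is $a=a(L)$ such that, for every $R\ge1$ and all sufficiently small $\tau$, the following holds with probability at least $1-e^{-\lambda^2}$. For all $x\in\Omega_R$ and all $y$ with $N(x,y)\le\lambda^{-a}$,*
$$\lambda^{-a}\big(N(x,y)+\tau\big)\ \le\ \operatorname{dist}(x,y)+\tau\ \le\ \lambda^a\big(N(x,y)+\tau\big).\tag{12}$$
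*At finite width, $\tau=1/n$ and $\lambda=\log n$.*

*Proof.* We work on the event where (6) and (8) hold with $2R$ in place of $R$. Write $N=N(x,y)$.

*Upper bound.* Choose a constant control $u$ with $X(x)u=\pi_x(y-x)$, so that $|u|\le RN$. By (6), a trajectory from $x$ with this control has length $\prec N$, and its endpoint $x'$ satisfies
$$|x'-x-\pi_x(y-x)|\prec(N+\tau)^{3/2}.$$
Hence $|y-x'|\prec(N+\tau)^{3/2}$. Let $\varepsilon$ be the least power of $2$ that is at least $\max(|y-x'|^{2/3},\lambda^{k_0}\tau)$. Then $\varepsilon\prec N+\tau$. If $a$ is large, $\varepsilon$ is admissible, and (6) gives $x'\in\Omega_{2R}$. Prop. 4.2 yields $\operatorname{dist}(x',y)\prec N+\tau$.

*Lower bound.* Take $\rho=\lambda^{-k}$, with $k$ so large that on $B(x,\rho)$ we have $|f|\le2R$ and $\|M-X(x)\|=o(1)$ for all values $M$ of $\overline X$. On this ball the map $z\mapsto f(z)-X(x)^\top z$ has Lipschitz constant $o(1)$. So along a trajectory in the ball,
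$$\frac d{dt}f(\gamma)=X(x)^\top X(x)\,u+o(|u|).$$
It follows that its DIM length is at least $c\int|u|$, while its Euclidean length is at most $2R\int|u|$.

Now let $\gamma$ be a trajectory from $x$ to $y$ of DIM length $l$. If $l\le c_1\rho$, with $c_1$ small, then $\gamma$ cannot leave the ball. Therefore $|\gamma(t)-x|\prec l$, and
$$|\pi_x^\perp(y-x)|\le\int\|M-X(x)\|\,|u|\prec(l+\tau)^{3/2}.$$
Thus $N\prec l+\tau$. If instead $l>c_1\rho$, then $N\le\lambda^{-a}\le l$ for large $a$. ∎

*Remark.* At finite width the additive term $1/n$ is optimal up to logarithms. Fix $x$. By Lemma A.2, w.o.p. a hidden neuron $h$ can vanish in $B(x,\rho)$ only if $|h(x)|\prec\rho$, which has probability $\prec\rho$. Take $\rho=\lambda^{-k}/n$ with $k$ large. With probability tending to $1$, the ball then lies in one linear region. If also $x\in\Omega_R$, every $y\notin x+\mathcal D_x$ has $\operatorname{dist}(x,y)\ge c\rho$. So flat leaves describe the geometry below the scale $1/n$, and (12) describes it above.

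**Corollary 4.4.** *Let $n=\infty$. Almost surely the following hold.*

1. *For every $R$ there is $N_0>0$ such that, if $x\in\Omega_R$ and $0<N=N(x,y)\le N_0$,*
$$N|\log N|^{-a-1}\le\operatorname{dist}(x,y)\le N|\log N|^{a+1}.$$
2. *The DIM distance induces the usual topology on $\Omega$. For this distance, every nonempty open subset of $\Omega$ has Hausdorff dimension*
$$Q=r+\tfrac32(d-r)=\frac{3d-C+1}{2}.$$
3. *No $C^1$ integral manifold of $\mathcal D$ meets $\Omega$.*
4. *$\Omega$ is open and has full measure. If $d>C$, it is connected, and any two of its points are joined by a path tangent to $\mathcal D$.*

*Proof.* By the Borel–Cantelli lemma, (6), (8) and (12) hold for each integer $R$ and all sufficiently small dyadic $\tau$.

(1) Apply (12) with $N^2/2<\tau\le N^2$.

(2) A path from $x$ to a point with $N(x,\cdot)>N_0$ crosses the set $N(x,\cdot)=N_0$. Fix $\eta\in(0,1)$. By (1), uniformly in $x\in\Omega_R$, the DIM ball of small radius $\varepsilon$ lies between $\{N(x,\cdot)\le\varepsilon^{1+\eta}\}$ and $\{N(x,\cdot)\le\varepsilon^{1-\eta}\}$. This identifies the topology, and shows that the ball has volume $\varepsilon^{Q+o(1)}$ as $\varepsilon\to0$. The mass distribution principle, applied to Lebesgue measure, gives dimension at least $Q$. Comparing volumes, an $\varepsilon$-separated subset of $\Omega_R$ has at most $\varepsilon^{-Q-o(1)}$ points, so the dimension is at most $Q$.

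(3) Suppose $S$ is an integral manifold through $x\in\Omega$. Near $x$ it is a graph over $x+\mathcal D_x$. Since $X$ is locally $2/5$-Hölder (Lemma A.1), points $z\in S$ near $x$ satisfy $|\pi_x^\perp(z-x)|=O(|z-x|^{7/5})$.

Take $\varepsilon=2^{-i}$, $\tau=\varepsilon^2$ and $e=(X_1(x),X_2(x))$. By Peano's theorem in the graph coordinates, each control $(\dot\omega^j,0,\dots,0)$ has a trajectory from $x$ inside $S$. Its endpoint is at distance $\prec\varepsilon^{3/2}$ from $x$. Then (11) gives $|\pi_x^\perp\operatorname{hol}(\omega^j)|\prec\varepsilon^{7/4}$ for all $j$. For large $i$ this contradicts (8), applied to a unit vector $v\perp\mathcal D_x$.

(4) The set $\Omega$ is open because $X$ is continuous. By Lemma A.3, $X(x)$ is a standard Gaussian matrix, so $\Omega$ has full measure by Fubini's theorem.

If the least singular value of $X(x)$ is at most $t$, some column is within $\sqrt r\,t$ of the span of the others. This has probability $O(t^{d-r+1})$, which is $O(t^3)$ when $d>C$. Suppose a fixed segment leaves $\Omega$, and the $2/5$-Hölder constant of $X$ on it is at most $K$. Then one of $k$ equally spaced points on it has least singular value $O(Kk^{-2/5})$. This has probability $O(K^3k^{-1/5})$. Letting $k\to\infty$ and then $K\to\infty$, we see that almost surely all segments with rational endpoints lie in $\Omega$. So $\Omega$ is connected. By (1), the classes of points of $\Omega$ at finite mutual distance are open, and hence there is only one. ∎

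**Observation 3.** These results are stable in two ways.

*Smoothing.* Mollify a network of width $n$ at any radius at most $1/n$. The values of the new field still satisfy (6) in place of $M$, and the proofs of Prop. 4.2 and Thm. 4.3 use nothing else about them. So (12) holds for the DIM distance of the smoothed network too. In particular, it is not an effect of Filippov's convention.

*Training.* Take the Gaussian network as a prior and fix a finite labelled dataset $(x_i,y_i)$. The likelihood $\prod_ip_{y_i}(x_i)$ is at most $1$. By Jensen's inequality its expectation $Z$ is bounded below independently of $n$, since $-\log p_y\le\log C+2|s|$ and $\mathbb E\,s_j(x)^2=L+1+|x|^2$ at every width. Hence, under the Bayesian posterior, Thm. 4.3 holds with failure probability at most $e^{-\lambda^2}/Z$, and Cor. 4.4 holds almost surely.

At a fixed point of the infinitely wide Gaussian network, the logarithms disappear and there is an exact scaling limit. Fix $x_0\in\mathbb R^d$ and define a finite measure on $\mathbb R^d$, with one term for each hidden layer:
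$$\nu=\sum_{\ell=1}^L\sqrt{\frac{2}{\pi(\ell+|x_0|^2)}}\ \mathcal N\Big(0,\ \mathbb I-\frac{x_0x_0^\top}{\ell+|x_0|^2}\Big).$$
Let $\mathcal W_1,\dots,\mathcal W_r$ be independent white noises on $\mathbb R^d\times\mathbb R$ with intensity $\nu(d\xi)\,dt$. Let $\mathbf B$ be the continuous version of the matrix field with columns
$$\mathbf B_i(y)=\int\xi\,\big(1_{\xi\cdot y+t>0}-1_{t>0}\big)\,\mathcal W_i(d\xi,dt).\tag{13}$$
This is a vector version of Chentsov's construction of Lévy's Brownian motion [17]. For every $h$ and $\rho>0$, the field $\mathbf B(h+\rho\,\cdot)-\mathbf B(h)$ has the law of $\rho^{1/2}\mathbf B$.

**Definition 4.5.** Let $(f^0,X^0)$ have the law of $(f(x_0),X(x_0))$ and be independent of $\mathbf B$. Let $\Pi$ be the orthogonal projection onto $\operatorname{Im}X^0$, and put
$$X^\infty(y)=X^0+\Pi^\perp\mathbf B(\Pi y).$$
The *tangent distance* $\operatorname{dist}_\infty$ is the infimum of the lengths of trajectories of $X^\infty$, measured with the constant matrix $D^0=X^0G(f^0)(X^0)^\top$.

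**Theorem 4.6 (Tangent cone).** *Let $n=\infty$ and $\delta_\varepsilon=\varepsilon\pi_{x_0}+\varepsilon^{3/2}\pi_{x_0}^\perp$. Almost surely, $\operatorname{dist}_\infty$ is a metric inducing the usual topology of $\mathbb R^d$. As $\varepsilon\to0$, the functions*
$$\operatorname{dist}_\varepsilon(y,z)=\varepsilon^{-1}\operatorname{dist}(x_0+\delta_\varepsilon y,\ x_0+\delta_\varepsilon z)$$
*converge in law to $\operatorname{dist}_\infty$. That is, along any sequence $\varepsilon\to0$ there is a coupling in which they converge locally uniformly, almost surely.*

The proof is given in App. B. In particular, for every fixed $v\ne0$, the ratio $t^{-2/3}\operatorname{dist}(x_0,x_0+tv)$ converges in law, as $t\downarrow0$, to the finite and positive random variable $\operatorname{dist}_\infty(0,\Pi^\perp v)$.

## 5 Conclusions

The DIM distribution of a wide Gaussian ReLU network has two regimes. Below the scale $1/n$ it is described by flat leaves. Above that scale the walls produce a sub-Riemannian geometry in which all noise directions have weight $3/2$, and at infinite width only this geometry remains. The exponent does not depend on the depth, which enters the tangent cone only through $\nu$ and the law of $f^0$.

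We have not optimized the logarithms or tracked the dependence of the constants on $d$. The results do not cover networks whose hidden layers are trained by gradient descent. Nor do they cover $C=2$, where there are no loops. There the natural question is the uniqueness of gradient lines at infinite width, in the spirit of [19].

## Appendix A: Holonomy of the DIM distribution

**Lemma A.1.** *Let $n=\infty$. A field $g\sim P_\ell$ has a $C^1$ version, and on bounded sets $\mathbb E|\nabla g(y)-\nabla g(z)|^2=O(|y-z|)$. Its gradient is locally Hölder of every exponent less than $1/2$, and (3) holds.*

*Proof.* The case $\ell=1$ is clear. Assume the statement for $\ell$, and work on a fixed ball. As $\nabla g$ is a continuous Gaussian field, $\sup|\nabla g|$ has moments of all orders. Integrating over the bias,
$$\mathbb P\big(1_{g(y)>0}\ne1_{g(z)>0}\ \big|\ \tilde g\big)\le|y-z|\,\sup|\nabla g|.\tag{14}$$
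Therefore $\mathbb E|\nabla\sigma(g)(y)-\nabla\sigma(g)(z)|^2=O(|y-z|)$. Since $g(x)\ne0$ almost surely, dominated convergence shows that $\nabla\sigma(g)(x)$ is the derivative of the map $x\mapsto\sigma(g(x))\in L^2(P_\ell)$.

Let $\mathcal W$ be an isonormal Gaussian process on $L^2(P_\ell)$, and $b'$ an independent standard Gaussian. The field $b'+\sqrt2\,\mathcal W(\sigma(g(x)))$ has covariance $K_{\ell+1}$ and mean square gradient $\sqrt2\,\mathcal W(\nabla\sigma(g)(x))$. This gives (3) and the bound on increments. By Kolmogorov's criterion the mean square gradient has a Hölder version. Integration along segments shows that it is the pathwise gradient. ∎

Call $g$ *tame with exponent $k$* if, on $B(0,3R)$,
$$|\nabla g|\le\lambda^k,\qquad|\nabla g(y)-\nabla g(z)|\le\lambda^k(|y-z|+\tau)^{1/2}.$$

**Lemma A.2.** *There is an exponent depending only on $L$ for which the following holds. If $n<\infty$, w.o.p. all the neurons are tame. If $n=\infty$ and $\ell\le L+1$, a field $g\sim P_\ell$ is tame w.o.p.*

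*Proof.* Let $n=\infty$. By Lemma A.1, Dudley's entropy bound and the Borell–TIS inequality [18], the oscillation of $\nabla g$ on a given ball of radius $t\le14R$ centred in $B(0,3R)$ is at most $\lambda^2\sqrt t$ w.o.p. Likewise $\sup|\nabla g|\le\lambda^2$ w.o.p. A union bound over dyadic $t\ge\tau$ and over centres in a $\tau$-net gives the claim.

Let $n<\infty$. We argue by induction on the layer. The first layer is clear. Suppose the neurons $h_j=h^\ell_j$ are tame with exponent $k$, and put
$$V(y,z)=\frac2n\sum_j|\nabla\sigma(h_j)(y)-\nabla\sigma(h_j)(z)|^2.$$
Given the layers before $\ell$, the number of $j$ with $|h_j(x)|\le t$ is binomial with mean at most $nt$. So w.o.p. it is at most $2nt+\lambda^3$, for all $x$ in a $\tau$-net of $B(0,3R)$ and all dyadic $t\in[\tau,1/\tau]$. If $1_{h_j>0}$ differs at $y$ and $z$, then $|h_j(x)|\le\lambda^k(|y-z|+\tau)$ at the net point $x$ nearest to $y$. The proportion of such $j$ is thus $\prec|y-z|+\tau$. Each of them contributes $\prec1$ to the sum, and each other $j$ contributes $\prec|y-z|+\tau$. Hence $V(y,z)\prec|y-z|+\tau$.

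Now condition on the first $\ell$ layers. The vector $\nabla h_i^{\ell+1}(y)-\nabla h_i^{\ell+1}(z)$ is centred Gaussian, with total variance $V(y,z)$. It depends on $y,z$ only through their activation patterns in those layers. There are at most $(2n+1)^{d\ell}$ patterns, since $n$ affine functions on $\mathbb R^d$ have at most $(2n+1)^d$ sign vectors. So w.o.p. all these vectors have norm at most $\lambda^2V(y,z)^{1/2}$. The same argument bounds $\nabla h_i^{\ell+1}(y)$, whose total variance is at most $2\lambda^{2k}$. ∎

**Lemma A.3.** *Fix $x$ with $|x|\le R$, and let $\Sigma_\ell$ be the covariance of $Z=(g(x),\nabla g(x))$ under $P_\ell$. For $n=\infty$,*
$$\Sigma_\ell=\begin{pmatrix}\ell+|x|^2&x^\top\\x&\mathbb I\end{pmatrix}.$$
*For $n<\infty$, the same formula holds w.o.p. up to $o(1)$.*

*Proof.* The formula is exact for $\ell=1$. Writing $E=\operatorname{diag}(1,0,\dots,0)$, we have
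$$\Sigma_{\ell+1}=E+2\int1_{g(x)>0}\,ZZ^\top\mu_\ell(dg).$$
If $\mu_\ell=P_\ell$, the last term equals $\Sigma_\ell$, by the symmetry $Z\mapsto-Z$. If $n<\infty$, it is conditionally an average of $n$ independent sub-exponential matrices with mean $\Sigma_\ell$. Inductively, Bernstein's inequality shows that it is within $n^{-1/4}$ of $\Sigma_\ell$, except with probability $e^{-c\sqrt n}$. ∎

*Proof of Theorem 3.4.* We first fix $x,e,v,\varepsilon$, independently of the network. For $0\le j\le m$, let $S_j$ be the segment $t\mapsto x+te_1+j\varepsilon e_2$, $0\le t\le\varepsilon$. For a field $\varphi$ and $1\le j\le m$, put
$$Y_j(\varphi)=\int_{S_{j-1}}v\cdot\nabla\varphi\,dt-\int_{S_j}v\cdot\nabla\varphi\,dt.$$
With $\operatorname{hol}(\omega^0)=0$, formula (7) gives
$$v\cdot\big(\operatorname{hol}(\omega^j)-\operatorname{hol}(\omega^{j-1})\big)=Y_j(f_1)+(\text{a term depending only on }f_2).\tag{15}$$
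Condition on $f_2$ and, if $n<\infty$, on the hidden layers. The vector $(Y_j(f_1))_j$ is then Gaussian. By (3), for a unit vector $\alpha\in\mathbb R^m$,
$$\operatorname{Var}\sum_j\alpha_jY_j(f_1)=2\int\Big(\sum_j\alpha_jY_j(\sigma(g))\Big)^2\mu_L(dg).\tag{16}$$
We bound this from below using the neurons whose walls pass between two consecutive segments.

*Step 1: there are many such neurons.* Write $\xi=\nabla g(x)$. Let $A_j$ be the set of tame $g$ such that
$$|\xi\cdot e_1|\le\tfrac18,\qquad\xi\cdot e_2\ge1,\qquad|\xi\cdot v|\ge c_1,\qquad\big|g(x)+(j-\tfrac12)\varepsilon\,\xi\cdot e_2\big|\le\tfrac\varepsilon8.\tag{17}$$
These sets are disjoint. We claim that, for small $c_1$, w.o.p. $\mu_L(A_j)\ge c_2\varepsilon$ for all $j$.

By Lemma A.3, the first two conditions in (17) have $P_L$-probability at least some $c_3$. If $c_1$ is small, probability at least $c_3/2$ remains after we also require $|\xi\cdot v|\ge c_1$ and $|\xi|+|\tilde g(x)|\le1/c_1$. None of these conditions involves the bias. The last condition in (17) then asks the bias to lie in an interval of length $\varepsilon/4$, which is inside a fixed bounded set because $m\varepsilon\le1$. So (17) has $P_L$-probability at least $c\varepsilon$.

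If $n=\infty$, discarding the fields that are not tame costs $o(\varepsilon)$. If $n<\infty$, then $n\varepsilon\ge\lambda^3$. By Chernoff's bound, w.o.p. at least $cn\varepsilon/2$ neurons of layer $L$ satisfy (17), and they are all tame by Lemma A.2. This proves the claim.

*Step 2: the variance.* All the segments lie within $2Rm\varepsilon$ of $x$. There a tame $g$ satisfies $|\nabla g-\xi|\le\delta$, with $\delta\prec\varepsilon^{1/2}$. In particular $m\delta=o(1)$. For $g\in A_j$ we obtain, on $S_i$,
$$\big|g-(i-j+\tfrac12)\varepsilon\,\xi\cdot e_2\big|\le\tfrac\varepsilon4+2Rm\delta\varepsilon<\tfrac\varepsilon2.$$
So $g<0$ on $S_i$ for $i<j$, and $g>0$ on $S_i$ for $i\ge j$. Consequently
$$|Y_j(\sigma(g))|\ge(c_1-\delta)\varepsilon,\qquad|Y_i(\sigma(g))|\le2\delta\varepsilon\quad(i\ne j).$$
The integrand of (16) is nonnegative, and on $A_j$ it is at least $\varepsilon^2\big(\tfrac12\alpha_j^2(c_1-\delta)^2-4m\delta^2\big)$. Summing over $j$, the variance (16) is at least
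$$2c_2\varepsilon^3\big(\tfrac12(c_1-\delta)^2-4m^2\delta^2\big)\ge c\,\varepsilon^3.$$

*Step 3: anti-concentration.* The Gaussian vector $(Y_j(f_1))_j$ therefore has density at most $(2\pi c\varepsilon^3)^{-m/2}$. If $c_4$ is small, it falls in any given cube of side $4c_4\varepsilon^{3/2}$ with probability at most $e^{-m}$. So w.o.p. one of the numbers (15) exceeds $2c_4\varepsilon^{3/2}$ in absolute value. Then $|H^\top v|\ge c_4\varepsilon^{3/2}$.

*Step 4: uniformity.* Take a union bound over the admissible $\varepsilon$ and over a $\tau$-net of the compact set of triples $(x,e,v)$. Moving $(x,e)$ by $\tau$ moves each point of the embedded loops by $O(\tau)$. By (6), this changes $H$ by an amount $\prec\varepsilon\tau^{1/2}$. Moving $v$ by $\tau$ changes $H^\top v$ by an amount $\prec\varepsilon\tau$. Both are $o(\varepsilon^{3/2})$ at admissible scales, and (8) follows. ∎

## Appendix B: The tangent cone

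In this appendix $n=\infty$, and $o(1)$ refers to $\varepsilon\to0$. Put
$$\mathbf B_\varepsilon(y)=\varepsilon^{-1/2}\big(X(x_0+\varepsilon y)-X(x_0)\big).$$

**Lemma B.1.** *The triple $(f(x_0),X(x_0),\mathbf B_\varepsilon)$ converges in law to $(f^0,X^0,\mathbf B)$, for the topology of locally uniform convergence.*

*Proof.* Tightness follows from Lemma A.1 and Kolmogorov's criterion. All the variables are centred Gaussian and the $f_i$ are independent, so it suffices to compute covariances for one field.

For $g\sim P_\ell$, put $\xi=\nabla g(x_0)$, $Z=(g(x_0),\xi)$ and $\Delta^\ell(y)=\varepsilon^{-1/2}(\nabla g(x_0+\varepsilon y)-\xi)$. In the representation of Lemma A.1, $\Delta^{\ell+1}(y)$ is the image under $\sqrt2\,\mathcal W$ of
$$1_{g(x_0)>0}\,\Delta^\ell(y)+\varepsilon^{-1/2}\iota(y)\,\xi+\iota(y)\,\Delta^\ell(y),\qquad\iota(y)=1_{g(x_0+\varepsilon y)>0}-1_{g(x_0)>0}.$$
By (14), the third term tends to $0$ in $L^2$, the second is bounded in $L^2$, and the mixed moments of the first two are $O(\varepsilon^{1/2})$. The symmetry $g\mapsto-g$ then gives
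$$\mathbb E\,\Delta^{\ell+1}(y)\Delta^{\ell+1}(z)^\top=\mathbb E\,\Delta^\ell(y)\Delta^\ell(z)^\top+2\varepsilon^{-1}\,\mathbb E\big[\iota(y)\iota(z)\,\xi\xi^\top\big]+o(1).$$
In the last expectation, integrate first over the bias, substituting $b=-\tilde g(x_0)+\varepsilon t$. Let $\phi$ be the standard Gaussian density. By dominated convergence, the term tends to
$$2\,\mathbb E\Big[\phi(\tilde g(x_0))\,\xi\xi^\top\int(1_{\xi\cdot y+t>0}-1_{t>0})(1_{\xi\cdot z+t>0}-1_{t>0})\,dt\Big].$$
Weighting by $\phi(\tilde g(x_0))$ amounts to conditioning on $g(x_0)=0$ and multiplying by the density of $g(x_0)$ at $0$. By Lemma A.3, the law of $\xi$ weighted by $2\phi(\tilde g(x_0))$ is thus the $\ell$-th term of $\nu$. Since $\Delta^1=0$, summing over $\ell$ gives the covariance of (13).

The same decomposition shows that the covariance of $\Delta^\ell(y)$ with $Z$ changes by $o(1)$ from one layer to the next. It therefore tends to $0$, which gives the independence. ∎

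Given $h\in\operatorname{Im}X^0$ and $\rho>0$, apply Def. 3.3 to the field $\mathbf B$, with base point $h$, scale $\rho$, $m=d$, and with $e$ the first two columns of $X^0$. This defines a square matrix $H$ and a number $\beta$.

**Lemma B.2.** *Almost surely, for every $h\in X^0\mathbb Q^r$, the matrix $H$ is invertible for all $\rho=1/i$, and the integer $T=\lceil2d\beta\|H^{-1}\|\rceil+2$ satisfies $\liminf_{i\to\infty}\rho T=0$.*

*Proof.* Condition on $X^0$, which has rank $r$, and on $\mathbf B_2$. Let $v_1,\dots,v_d\in\mathbb R^d$, with some $v_j\ne0$. By (13), the variance of
$$\sum_iv_i\cdot\big(\operatorname{hol}(\omega^i)-\operatorname{hol}(\omega^{i-1})\big)$$
is the integral of a square over the half-spaces $\{\xi\cdot y+t>0\}$. Define the segments $S_0,\dots,S_d$ as in App. A. A nonempty open set of half-spaces contain $S_j,\dots,S_d$ and miss $S_0,\dots,S_{j-1}$. On this set the integrand is $\rho^2(\xi\cdot v_j)^2$. As $\nu$ has a positive density, the variance is positive. So $H$ has a density and is almost surely invertible.

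By the invariance stated after (13), the law of $T$ given $X^0$ does not depend on $h$ or $\rho$. Hence $\rho T\to0$ in probability, and its lower limit is almost surely $0$. ∎

*Proof of Theorem 4.6.* The triple in Lemma B.1 determines $f$. By Skorokhod's theorem we may assume that it converges almost surely along the given sequence. Fix an outcome where it converges and Lemma B.2 holds.

The path $x_0+\delta_\varepsilon\gamma$ is a trajectory of $X$ with control $\varepsilon u$ exactly when $\gamma$ is a trajectory, with control $u$, of
$$X^\varepsilon(y)=X(x_0)+\big(\varepsilon^{1/2}\pi_{x_0}+\pi_{x_0}^\perp\big)\,\mathbf B_\varepsilon\big(\pi_{x_0}y+\varepsilon^{1/2}\pi_{x_0}^\perp y\big).$$
We have $X^\varepsilon\to X^\infty$ locally uniformly. The rescaled length is $\int(u^\top A_\varepsilon(\gamma)u)^{1/2}$, where $A_\varepsilon$ converges locally uniformly to the constant positive definite matrix $(X^0)^\top D^0X^0$.

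The form of $X^\infty$ has two consequences.

(a) Each control has a unique trajectory of $X^\infty$ from a given point: one integrates first $\Pi\gamma$ and then $\Pi^\perp\gamma$.

(b) Trajectories of $X^\varepsilon$ with bounded starting points, and with bounded length or bounded $\int|u|$, stay in a fixed compact set for small $\varepsilon$. Indeed, consider a box $\{|\Pi y|\le\rho_1,\ |\Pi^\perp y|\le\rho_2\}$, and take $\varepsilon$ small depending on it. Until the first exit from the box, $\Pi\gamma$ moves by an amount bounded independently of the box, and $\Pi^\perp\gamma$ by an amount bounded in terms of $\rho_1$. If $\rho_1$ and then $\rho_2$ are chosen large, no exit occurs.

We show that $\operatorname{dist}_\varepsilon(y_\varepsilon,z_\varepsilon)\to\operatorname{dist}_\infty(y,z)<\infty$ whenever $y_\varepsilon\to y$ and $z_\varepsilon\to z$.

*Lower limit.* Take trajectories from $y_\varepsilon$ to $z_\varepsilon$ of bounded length, parametrized so that $|u|$ is constant. By (b), a subsequence converges uniformly, with weakly converging controls. The limit is a trajectory of $X^\infty$ from $y$ to $z$. By weak lower semicontinuity, its length is at most the lower limit of the lengths.

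*Upper limit.* Let $u$ be a bounded control steering $y$ to $z$ for $X^\infty$. Take $h,\rho,H,T$ as in Lemma B.2, and a small $\alpha>0$. For $\theta=(\theta',\theta'')\in\mathbb R^d\times\operatorname{Im}X^0$ with $|\theta|\le T$, let $u_\theta$ be the concatenation of the controls under which $\Pi\gamma$ does the following in the limit system:

1. it follows $u$;
2. it moves straight from $\Pi z$ to $h$;
3. it runs the loop $\omega_{\theta'}$ of Obs. 2;
4. it moves straight back to $\Pi z$;
5. it moves straight by $\alpha\theta''$.

The displacements of steps 2 and 4 cancel, because $X^\infty$ depends only on $\Pi y$. So the limit trajectory ends at
$$\gamma(1)=z+\Pi^\perp\operatorname{hol}(\omega_{\theta'})+\alpha\theta''+\zeta,\qquad\Pi\zeta=0,\quad|\zeta|=O(\alpha T).$$
The map $\widetilde H\theta=\Pi^\perp H\theta'+\alpha\theta''$ has the right inverse $\widetilde H^+q=(H^{-1}\Pi^\perp q,\ \Pi q/\alpha)$. By (10), for small $\alpha$,
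$$|\widetilde H^+(z-\gamma(1)+\widetilde H\theta)|\le\|H^{-1}\|\big(2d\beta+O(\alpha T)\big)\le T-1.\tag{18}$$
By (a), (b) and the Arzelà–Ascoli theorem, all trajectories of $X^\varepsilon$ from $y_\varepsilon$ with control $u_\theta$ converge to the limit trajectory, uniformly in $\theta$. So for small $\varepsilon$ they satisfy (9) with target $z_\varepsilon$, and by Lemma 4.1 one of them ends at $z_\varepsilon$. Its length exceeds the length of $u$ in the limit system by at most
$$O\big(|h-\Pi z|+\rho T+\alpha T\big)+o(1).$$
The first term is made arbitrarily small by choosing $h$, then $\rho$, then $\alpha$.

*Finiteness.* Repeat the construction for $X^\infty$ itself, starting from any bounded control that steers $y$ to a point $z'$ with $\Pi z'=\Pi z$. The middle term of (18) increases by at most $\|H^{-1}\|\,|z-z'|$, which does not depend on $T$. So we may enlarge $T$ and then take $\alpha$ small. Lemma 4.1 gives $\operatorname{dist}_\infty(y,z)<\infty$.

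Convergence along all converging sequences of points implies that the convergence is locally uniform and that $\operatorname{dist}_\infty$ is continuous. Finally, $X^\infty$ is locally bounded, so a short trajectory from a given point has a small Euclidean displacement. Hence $\operatorname{dist}_\infty$ is a metric inducing the usual topology. ∎
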